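\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem*}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\ord}{ord}

\title{Multi-window Gabor Phase Retrieval\\ on Arbitrary Sampling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ptychography and audio processing, a signal is observed through the magnitudes of its
inner products with time-frequency shifts of a few windows. Salanevich showed that
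$O(M\log M)$ such measurements determine every signal in $\CC^M$ when both the windows and
the set of shifts are specially designed. We remove the logarithmic factor together with all
structural assumptions on the set of shifts. For prime $M$, we prove that $R\ge2$ generic
windows do phase retrieval on \emph{every} set $\Lambda$ of shifts with $R|\Lambda|\ge 4M-4$,
which is the count known for generic frames without any structure. For arbitrary $M$, we
prove the same conclusion when $(R-1)|\Lambda|\ge 4M-1$, and we show that two windows
suffice whenever $|\Lambda|\ge 3M-2$. In composite dimensions, no linear bound of this kind
holds for a single window.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many detectors record the intensity of a wave but not its phase. Recovering a signal from
such data is called phase retrieval. In finite dimensions, one fixes a frame
$\Phi=\{\varphi_j\}_{j=1}^N\subset\CC^M$ and observes
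$\mathcal A_\Phi(x)=\{|\langle x,\varphi_j\rangle|^2\}_{j=1}^N$. The frame is \emph{phase
retrievable} if $\mathcal A_\Phi(x)=\mathcal A_\Phi(y)$ implies $y=e^{i\theta}x$ for some
real $\theta$.

For unstructured frames, the required $N$ is known quite precisely. Conca, Edidin, Hering and
Vinzant \cite{CEHV} proved that $4M-4$ generic vectors suffice, and that no smaller frame is
phase retrievable if $M=2^j+1$. In every dimension one needs
\begin{equation}\label{eq:lower}
N\ge 4M-3-2\nu(M-1),
\end{equation}
where $\nu$ counts the ones in the binary expansion \cite{HMW,BCMN}.

In applications, the frame often consists of shifts of a few windows. The available shifts
are dictated by the scan positions and the detector, and some measurements may be lost. This
leads to the following question.
\begin{center}
\emph{How many windows are needed for phase retrieval on a prescribed set of time-frequency
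shifts?}
\end{center}

\begin{definition}
Let $\omega=e^{2\pi i/M}$ and $\pi(k,\ell)g(m)=\omega^{\ell m}g(m-k)$ for
$k,\ell,m\in\ZZ_M$. Windows $G=\{g_r\}_{r=1}^R\subset\CC^M$ and a \emph{sampling set}
$\Lambda\subset\ZZ_M^2$ generate the \emph{multi-window Gabor system}
$(G,\Lambda)=\{\pi(\lambda)g_r\}_{\lambda\in\Lambda,\,1\le r\le R}$, which has $R|\Lambda|$
vectors.
\end{definition}

For one window and $\Lambda=\ZZ_M^2$, Bojarovska and Flinth \cite{BF} proved phase
retrievability when the ambiguity function of the window has no zeros. Recently, Bartusel
\cite{Bar} relaxed this condition, and Li \cite{Li} gave explicit windows that satisfy it and
are also full spark. These results use all $M^2$ shifts. Bandeira, Chen and Mixon \cite{BCM}
reached $O(M\log M)$ measurements with pure modulations by combining polarization with
expander graphs, and Pfander and Salanevich \cite{PS} adapted this method to time-frequency
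shifts.

The closest result to ours is due to Salanevich \cite{Sal}. It gives the count
$CM(1+3\beta(M,C))$, where $C>3$ and $1\le\beta(M,C)\lesssim\log M$ is the least size of a
subset of $\ZZ_M$ with small Fourier bias. There, $\Lambda$ is a product set with more than
$3M$ points, and the number of windows grows with $\beta(M,C)$.

Linear counts are available for very special $\Lambda$. If $|\Lambda|=1$, the system is an
arbitrary frame and \cite{CEHV} applies. Bodmann and Hammen \cite{BH} obtained $4M-4$
measurements by sampling polynomials on two circles, a method that is naturally suited to pure
modulations. In $L^2(\mathbb R)$, a single window fails on every lattice \cite{GL}, while
four suitable windows succeed on sufficiently dense lattices \cite{GLR,SZ}.

\subsection{Main contribution}

We show that a linear number of measurements suffices on every sampling set. A property holds
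for \emph{generic} $G$ if it holds outside the zero set of a nonzero polynomial in the real
and imaginary parts of the windows. In particular, it then holds almost surely for independent
complex Gaussian windows.

\begin{maintheorem*}
Let $M\ge2$ and $R\ge2$, and let $G$ be a generic set of $R$ windows in $\CC^M$. Then
$(G,\Lambda)$ is a phase retrievable frame for every $\Lambda\subset\ZZ_M^2$ that satisfies at
least one of the following conditions:
\begin{enumerate}
\item[(a)] $M$ is prime and $R|\Lambda|\ge 4M-4$;
\item[(b)] $(R-1)|\Lambda|\ge 4M-1$;
\item[(c)] $|\Lambda|\ge 3M-2$.
\end{enumerate}
In particular, $R|\Lambda|\ge 6M$ suffices for all $M$, all $R\ge 2$ and all $\Lambda$.
\end{maintheorem*}

By (c), two windows are enough on each of the sampling sets used in \cite{Sal}. By
\eqref{eq:lower}, the count in (a) is optimal up to an additive $O(\log M)$, and by
\cite{CEHV} it is exactly optimal for primes of the form $2^j+1$. If $R_{\min}(\Lambda)$ is
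the least number of windows that can do phase retrieval on $\Lambda\ne\emptyset$, then (b) and
\eqref{eq:lower} give, in every dimension,
\[
\frac{4M-3-2\nu(M-1)}{|\Lambda|}\le R_{\min}(\Lambda)\le
\left\lceil\frac{4M-1}{|\Lambda|}\right\rceil+1 .
\]

For prime $M$ we prove more than (a): \emph{any} $4M-4$ vectors of $(G,\ZZ_M^2)$ do phase
retrieval, as long as no window supplies more than half of them. This is a phaseless,
multi-window analogue of the theorem that any $M$ vectors of a generic Gabor system form a
basis, due to Lawrence, Pfander and Walnut for prime $M$ \cite{LPW} and to Malikiosis for all
$M$ \cite{Mal}.

The proofs do not use polarization. As in \cite{BCMN,CEHV}, we exclude complex matrices of
rank at most two from the kernel of a linear map. For prime $M$ we reduce modulo $M$, a device
familiar from proofs of Chebotar\"ev's theorem \cite{Tao}. The key step is to choose the
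reduction so that time shifts and frequency shifts both become translations of one line. The
shape of $\Lambda$ then plays no role. For general $M$ we use theta function windows, whose
spanning properties were studied in \cite{ABHLS}, and we let the windows collide. The
resulting local count is modelled on the limit linear series of Eisenbud and Harris \cite{EH},
but is proved here directly. Both arguments rely on Wronskians, which were used for
multi-window phase retrieval in \cite{GLR}.

\subsection{Notation and definitions}

We use the following conventions.
\begin{itemize}
\item $\bar\pi(k,\ell)=\pi(k,-\ell)$, so that
$\overline{\pi(\lambda)g}=\bar\pi(\lambda)\bar g$;
\item $\Wr(u,v)=uv'-u'v$, and $[s^j]F$ is the coefficient of $s^j$ in $F$;
\item the \emph{rank} of a polynomial or an entire function of $(s,t)$ is the rank of its
matrix of Taylor coefficients, that is, the least number of products $u(s)v(t)$ that sum to
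it;
\item a \emph{pattern} is a set $S\subset\ZZ_M^2\times\{1,\dots,R\}$, and
$\Phi(G,S)=\{\pi(\lambda)g_r\}_{(\lambda,r)\in S}$.
\end{itemize}

\begin{definition}
A pattern $S$ is \emph{admissible} if there are $g_1,h_1,\dots,g_R,h_R\in\CC^M$ such that no
nonzero bilinear form $Q$ on $\CC^M$ of rank at most two satisfies
\begin{equation}\label{eq:system}
Q\big(\pi(\lambda)g_r,\bar\pi(\lambda)h_r\big)=0\quad\text{for all }(\lambda,r)\in S.
\end{equation}
\end{definition}

Nonzero matrices of rank at most two, taken up to scaling, form a projective variety. The main
theorem of elimination theory \cite[Theorem~3.12]{Har} therefore gives the following fact.
\begin{itemize}
\item[(E)] Let $K$ be an algebraically closed field. Consider finitely many homogeneous linear
equations in the entries of a matrix over $K$, with coefficients that are polynomials in a
parameter $c\in K^n$. The set of $c$ for which there is a nonzero solution of rank at most two
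is Zariski closed. In particular, for $n=1$ it is finite or all of $K$.
\end{itemize}

\medskip
Section~\ref{sec:prime} reduces phase retrievability to admissibility and proves part (a) of
the Main Theorem. Section~\ref{sec:general} proves parts (b) and (c) and explains why one
window is not enough. Section~\ref{sec:discussion} lists the questions that we leave open.

\section{Phase retrievable multi-window Gabor frames in prime dimensions}\label{sec:prime}

The vectors $g_r$ and $h_r$ in \eqref{eq:system} need not be complex conjugates. Our first
lemma, valid for every $M$, shows that this freedom may be used.

\begin{lemma}\label{lem:generic}
For generic $G$, the system $\Phi(G,S)$ is a phase retrievable frame for every admissible
pattern $S$.
\end{lemma}

\begin{proof}
There are finitely many patterns, so we may fix $S$. By (E), there is a nonzero polynomial
$Z(g,h)$ that vanishes whenever \eqref{eq:system} has a nonzero solution of rank at most two.
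The linear substitution $(a,b)\mapsto(a+ib,a-ib)$ is invertible, so $Z(g,\bar g)$ is a nonzero
polynomial in the real and imaginary parts of $g=(g_r)_r$. Suppose that $Z(g,\bar g)\ne0$ and
that $x,y$ have the same measurements. The form $Q(u,v)=u^T(\bar xx^T-\bar yy^T)v$ has rank at
most two, and
$Q(\varphi,\bar\varphi)=|\langle x,\varphi\rangle|^2-|\langle y,\varphi\rangle|^2$. Thus $Q$
solves \eqref{eq:system} with $h_r=\bar g_r$. Hence $Q=0$, that is, $y=e^{i\theta}x$. Taking
$y=0$ shows that the system spans $\CC^M$.
\end{proof}

For the rest of this section, $M=p$ is prime and $K=\overline{\FF}_p$. Let $\mathcal P$ be the
space of polynomials $q\in K[s,t]$ of degree less than $p$ in each variable. For $b\in K[y]$
we put
\[
D_bq(s)=\big(b(\partial_t)q\big)(s,s).
\]
The next lemma turns Gabor measurements into values of these polynomials of one variable.

\begin{lemma}\label{lem:lift}
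Let $\alpha,\alpha',c_1,\dots,c_R\in K$ with $\alpha\ne0$, and let $b_1,\dots,b_R\in K[y]$.
Suppose that no nonzero $q\in\mathcal P$ of rank at most two satisfies
\[
D_{b_r}q(c_r+\alpha\ell+\alpha'k)=0\quad\text{for all }((k,\ell),r)\in S.
\]
Then $S$ is admissible.
\end{lemma}

\begin{proof}
Extend the $p$-adic absolute value to $\overline\QQ\subset\CC$. Let $\mathcal O$ be its
valuation ring and $\mathfrak m$ the maximal ideal, so that $\mathcal O/\mathfrak m=K$. The
only $p$-th root of unity in $K$ is $1$, hence $\omega\equiv1\pmod{\mathfrak m}$. In the
algebra $B=K[y]/(y^p)$, define $e(c)=\sum_{j<p}c^jy^j/j!$. The binomial theorem gives
$e(c)e(c')=e(c+c')$.

\begin{claim}\label{claim:lattice}
There are an $\mathcal O$-module $L$ generated by a basis of $\overline\QQ^{\,p}$ and a map
$\psi\colon L\to B$ that induces a $K$-linear isomorphism $L/\mathfrak mL\to B$, such that $L$
is invariant under all $\pi(k,\ell)$ and
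\[
\psi(\pi(k,\ell)v)=e(\alpha\ell+\alpha'k)\,\psi(v),\qquad v\in L.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:lattice}]
Let $\mathcal R=\mathcal O[z]/(z^p-1)$. Since $e(\alpha)^p=1$, reducing the coefficients and
substituting $z=e(\alpha)$ defines a ring homomorphism $\phi\colon\mathcal R\to B$. It is
onto, because $e(\alpha)-1=\alpha y+\cdots$ generates the algebra $B$. By comparing
dimensions, it induces an isomorphism $\mathcal R/\mathfrak m\mathcal R\to B$. Since
$\omega\equiv1$, we have $\phi(F(\omega^{-1}z))=\phi(F(z))$, and each value $F(\omega^m)$
reduces to the constant term of $\phi(F)$.

Choose $A\in\mathcal R$ with $\phi(A)=e(\alpha')$. The number $\prod_{m\in\ZZ_p}A(\omega^m)$
reduces to $1$, and so do its $p$-th roots. After dividing $A$ by one of these roots, we have
$\prod_mA(\omega^m)=1$ and still $\phi(A)=e(\alpha')$. Therefore the cyclic recursion
\[
u(m-1)=A(\omega^m)u(m),\qquad m\in\ZZ_p,
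\]
has a nowhere vanishing solution $u\in\overline\QQ^{\,p}$. Put $JF(m)=u(m)F(\omega^m)$. The
vectors $J1,Jz,\dots,Jz^{p-1}$ form a basis of $\overline\QQ^{\,p}$, and
\[
\pi(0,1)JF=J\big(zF(z)\big),\qquad \pi(1,0)JF=J\big(A(z)F(\omega^{-1}z)\big).
\]
Hence $L=J\mathcal R$ and $\psi=\phi\circ J^{-1}$ have the required properties.
\end{proof}

Claim~\ref{claim:lattice} with $-\alpha$ in place of $\alpha$ gives $L'$ and $\psi'$ with
$\psi'(\bar\pi(k,\ell)v)=e(\alpha\ell+\alpha'k)\psi'(v)$. Choose $g_r\in L$ and $h_r\in L'$
with
\[
\psi(g_r)=e(c_r),\qquad\psi'(h_r)=b_r(y)e(c_r).
\]
Suppose that \eqref{eq:system} has a nonzero solution $Q$ of rank at most two. By the
Nullstellensatz, we may take $Q$ over $\overline\QQ$. Write its matrix in bases of $L$ and
$L'$, divide by an entry of largest $p$-adic absolute value, and reduce modulo $\mathfrak m$.
Through $\psi$ and $\psi'$, this gives a nonzero bilinear form $\widetilde Q$ on $B$ of rank
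at most two. The polynomial
\[
q(s,t)=\widetilde Q(e(s),e(t))=\sum_{j,j'<p}\frac{\widetilde Q(y^j,y^{j'})}{j!\,j'!}\,s^jt^{j'}
\]
is then nonzero and of rank at most two. Since $\partial_te(t)=y\,e(t)$ modulo $y^p$, we have
$D_bq(s)=\widetilde Q(e(s),b(y)e(s))$. Thus \eqref{eq:system} reduces to
$D_{b_r}q(c_r+\alpha\ell+\alpha'k)=0$, which contradicts the hypothesis.
\end{proof}

We now solve the resulting interpolation problem when the nodes merge into three points.

\begin{lemma}\label{lem:three}
Let $0\le n_1,n_2,n_3\le2p-2$ be integers with sum $4p-4$, let $a_1,a_2,a_3\in K$ be distinct,
and put $A_j=(s-a_j)^{n_j}$. There is $b\in K[y]$ such that no nonzero $q\in\mathcal P$ of
rank at most two satisfies
\begin{equation}\label{eq:div}
A_1\mid D_1q,\qquad A_2\mid D_yq,\qquad A_3\mid D_bq .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\sum\gamma_{j,j'}s^jt^{j'}\in\mathcal P$ be nonzero and of rank at most two, and write
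$P=D_1q$ and $W=D_yq$. We first check that
\begin{equation}\label{eq:nonzero}
(P,W)\ne(0,0).
\end{equation}
If $q=u(s)v(t)$, then $P=uv\neq0$. If $q=u_1(s)v_1(t)+u_2(s)v_2(t)$ has rank two, we may
assume that $v_1,v_2$ are monic of different degrees. The leading coefficient of
$\Wr(v_1,v_2)$ is then $\deg v_2-\deg v_1$, which is nonzero in $K$ because both degrees are
less than $p$. So $u_1v_1+u_2v_2=u_1v_1'+u_2v_2'=0$ would force $u_1=u_2=0$. This proves
\eqref{eq:nonzero}.

Next, $\deg P\le2p-2$, $\deg W\le 2p-3$, and
\begin{equation}\label{eq:top}
[s^{2p-2}]P=\gamma_{p-1,p-1}=-[s^{2p-3}]W .
\end{equation}
Let $\mathcal V$ be the space of pairs $(F_1,F_2)$ of polynomials with $\deg F_1\le2p-2$ and
$\deg F_2\le2p-3$ such that $A_j\mid F_j$ for $j=1,2,3$, where $F_3=F_1+F_2$. For $b=1+cy$
with $c\ne0$, condition \eqref{eq:div} says that $(P,cW)\in\mathcal V$. Put
\[
H_0=\prod_{j=1}^3(s-a_j)^{\max\{n_j-p,\,0\}},\qquad d=\deg H_0 .
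\]
Then $d\ge p-4$, with equality exactly when all $n_j\ge p$.

\begin{claim}\label{claim:degrees}
Let $(F_1,F_2)\in\mathcal V$ be nonzero. If $d\ge p-2$, then $\deg F_1=2p-2$. If $d\le p-3$,
then $\deg F_1=\deg F_2\ge p+d$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:degrees}]
Let $d\ge p-2$, and suppose that all $F_j$ have degree at most $2p-3$. The polynomial
$\Wr(F_1,F_2)=\Wr(F_1,F_3)$ has degree at most $4p-8$ and vanishes to order at least $n_j-1$
at $a_j$. Since $\sum_j(n_j-1)=4p-7$, it is zero. Write $F_j=Hf_j$ with $H=\gcd(F_1,F_2)$. The
$f_j$ are pairwise coprime and $f_1f_2'=f_1'f_2$, so $f_1'=f_2'=0$. Hence $f_j\in K+Ks^p$ for
all $j$.

If all $f_j$ are constant, at least two of them are nonzero. Then $H$ is divisible by two of
the $A_j$, and $\deg H\ge 2p-2$, which is impossible. Otherwise $\deg H\le p-3$, and no $f_j$
is zero, by coprimality. Each $f_j$ then vanishes to order at most $p$ at $a_j$, so
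$H_0\mid H$. This contradicts $d\ge p-2$.

Now let $d\le p-3$. Since $(s-a_j)^p=s^p-a_j^p$ and the $a_j^p$ are distinct, there are
$\kappa_1,\kappa_2\ne0$ with $\kappa_1(s-a_1)^p+\kappa_2(s-a_2)^p=(s-a_3)^p$. Put $\kappa_3=1$
and $E_j=\kappa_j(s-a_j)^pH_0$. Then $E_3=E_1+E_2$, $A_j\mid E_j$ and $\deg E_j\le 2p-3$. The
polynomial $F_1E_2-F_2E_1=F_3E_2-F_2E_3$ is divisible by $A_1A_2A_3$ and has degree at most
$4p-5$, so it is zero. It follows that $F_j=\kappa_j(s-a_j)^pH$ for $j=1,2,3$, with a common
polynomial $H\ne0$. The conditions $A_j\mid F_j$ give $H_0\mid H$, and the claim follows.
\end{proof}

\emph{Case $d\ge p-2$.} By Claim~\ref{claim:degrees}, the functional $[s^{2p-2}]F_1$ is
injective on $\mathcal V$, so $\dim\mathcal V\le1$. We can therefore choose $c\ne0$ such that
no nonzero element of $\mathcal V$ satisfies $[s^{2p-3}]F_2=-c\,[s^{2p-2}]F_1$. By
\eqref{eq:nonzero} and \eqref{eq:top}, $b=1+cy$ works.

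\emph{Case $d\le p-3$.} Here $p$ is odd. Suppose that $(P,W)\in\mathcal V$. By
\eqref{eq:nonzero} and Claim~\ref{claim:degrees}, $p+d\le\deg P=\deg W\le2p-3$. Then
\eqref{eq:top} gives $\gamma_{p-1,p-1}=0$ and $\deg W\le2p-4$. Consequently
\begin{equation}\label{eq:exception}
d=p-4,\qquad \gamma_{p-1,p-1}=0,\qquad \deg P=\deg W=2p-4 .
\end{equation}
Thus $b=1+y$ works if $d=p-3$.

It remains to treat $d=p-4$. Put $X=D_{y^{p-2}}q$ and note that
\[
[s^{p-1}]X=(p-2)!\,(\gamma_{p-1,p-2}-\gamma_{p-2,p-1}),\qquad
[s^{2p-3}]P=\gamma_{p-1,p-2}+\gamma_{p-2,p-1}.
\]
If \eqref{eq:exception} holds and $[s^{p-1}]X=0$, then $q$ has total degree at most $2p-4$.
This gives $\deg W\le2p-5$, a contradiction. So the system formed by $[s^{p-1}]X=0$ and
\eqref{eq:div} with $b=1+y+\eta y^{p-2}$ has no nonzero solution of rank at most two when
$\eta=0$. By (E), the same is true for some $\eta\ne0$.

For this $\eta$, the equation $[s^{p-1}]X=0$ follows from \eqref{eq:div}. Indeed, all
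$n_j\ge p$, so each of $P$, $W$ and $P+W+\eta X$ is the product of some $s^p-a_j^p$ and a
polynomial of degree at most $p-2$. Such a product has no term $s^{p-1}$. Hence
$b=1+y+\eta y^{p-2}$ works.
\end{proof}

We can now state the result for prime dimensions.

\begin{theorem}\label{thm:prime}
Let $M=p$ be prime, and let $S$ be a pattern with $|S|=4p-4$ in which every window index
occurs at most $2p-2$ times. Then $S$ is admissible. Thus, for generic $G$, all such systems
$\Phi(G,S)$ are phase retrievable frames.
\end{theorem}

\begin{proof}
Let the index $r$ occur $m_r$ times, and let $r_0<R$ be the largest index with
$m_1+\dots+m_{r_0}\le2p-2$. Split the indices into $I_1=\{1,\dots,r_0\}$, $I_2=\{r_0+1\}$ and
the possibly empty remainder $I_3$. The numbers $n_j=\sum_{r\in I_j}m_r$ satisfy the
hypotheses of Lemma~\ref{lem:three}. Take $a_1,a_2,a_3$ and $b$ as in that lemma.

Choose $\xi\in K\setminus\FF_p$, and choose $\zeta_1,\dots,\zeta_R\in K$ in distinct cosets of
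$\FF_p+\FF_p\xi$. The elements $\zeta_r+\ell+\xi k$ are then pairwise distinct. For
$\eps\in K$, let
\[
A_{j,\eps}(s)=\prod_{((k,\ell),r)\in S,\ r\in I_j}\big(s-a_j-\eps(\zeta_r+\ell+\xi k)\big).
\]
These polynomials are monic, so \eqref{eq:div} with $A_{j,\eps}$ in place of $A_j$ is a linear
system for $q$ whose coefficients are polynomials in $\eps$. By Lemma~\ref{lem:three}, it has
no nonzero solution of rank at most two for $\eps=0$. By (E), the same holds for some
$\eps\ne0$.

For this $\eps$, the roots of $A_{j,\eps}$ are simple, so divisibility by $A_{j,\eps}$ means
vanishing at these roots. Lemma~\ref{lem:lift} now applies with $\alpha=\eps$,
$\alpha'=\eps\xi$ and $c_r=a_j+\eps\zeta_r$ for $r\in I_j$, where $b_r$ equals $1$, $y$ or $b$
for $r$ in $I_1$, $I_2$ or $I_3$, respectively. The last assertion is Lemma~\ref{lem:generic}.
\end{proof}

Part (a) of the Main Theorem follows. If $R\ge2$ and $R|\Lambda|\ge4p-4$, then
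$R\min\{|\Lambda|,2p-2\}\ge4p-4$, so $\Lambda\times\{1,\dots,R\}$ contains a pattern as in
Theorem~\ref{thm:prime}.

\section{Multi-window Gabor phase retrieval in arbitrary dimensions}\label{sec:general}

In this section $M\ge2$ is arbitrary, and the torus $\CC/\ZZ[i]$ takes the place of the line
$K$. For $z\in\CC$, consider the window
\[
\vartheta_z(m)=\sum_{j\equiv m\ (\mathrm{mod}\ M)}e^{-\pi j^2/M+2\pi ijz}.
\]
Expanding $(j-k)^2$ shows that, for integers $k$ and $\ell$,
\begin{equation}\label{eq:shift}
\pi(k,\ell)\vartheta_z=e^{-\pi k^2/M-2\pi ikz}\,\vartheta_{z+(\ell-ik)/M}.
\end{equation}

An entire function $F$ is a \emph{theta function of order $N$} if $F(z+1)=F(z)$ and
$F(z+i)=e^{\pi N-2\pi iNz}F(z)$. For $x\in\CC^M$, the function $z\mapsto x^T\vartheta_z$ is a
theta function of order $M$. Its Fourier coefficients show that it is zero only for $x=0$. The
Wronskian of two linearly independent theta functions of order $M$ is a nonzero theta function
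of order $2M$.

It is classical that a nonzero theta function of order $N$ has exactly $N$ zeros modulo
$\ZZ[i]$, counted with multiplicity, and that their sum is $N(1+i)/2$ modulo $\ZZ[i]$. Indeed,
Jacobi's theta function has order one and a single simple zero at $(1+i)/2$
\cite[Chapter~I]{Mum}, and dividing by its $N$-th power gives an elliptic function.

For $\lambda=(k,\ell)$ with $0\le k,\ell<M$, put
\[
z_\lambda=\sqrt2+\frac{\ell-ik}{M},\qquad z'_\lambda=\sqrt2+\frac{-\ell-ik}{M}.
\]
The points of each family are distinct modulo $\ZZ[i]$, and a sum of $N$ of them, with
repetitions allowed, has irrational real part. So every nonzero theta function $F$ of order
$N$ satisfies
\begin{equation}\label{eq:zeros}
\sum_{\lambda\in\ZZ_M^2}\ord_{z_\lambda}F\le N-1,\qquad
\sum_{\lambda\in\ZZ_M^2}\ord_{z'_\lambda}F\le N-1 .
\end{equation}

To a bilinear form $Q$ we attach the entire function $\Theta_Q(s,t)=Q(\vartheta_s,\vartheta_t)$.
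It has the same rank as $Q$. If this rank is one or two, then, respectively,
\begin{equation}\label{eq:decomp}
\Theta_Q=U(s)V(t)\qquad\text{or}\qquad\Theta_Q=U_1(s)V_1(t)+U_2(s)V_2(t),
\end{equation}
where all factors are nonzero theta functions of order $M$, and $\Wr(U_1,U_2)$ and
$\Wr(V_1,V_2)$ are nonzero.

The next lemma bounds the number of zeros in general position that can merge into one point.

\begin{lemma}\label{lem:local}
Let $\eps$ run through a sequence of positive numbers tending to $0$. Let $\Theta_\eps$ be
entire functions on $\CC^2$ of rank at most two that converge locally uniformly to
$\Theta\ne0$, and let $\mu$ be the least total degree of a monomial of $\Theta$. Let $\rho>1$
be irrational with $\rho\mu<\mu+1$, and let $\sigma_1,\tau_1,\dots,\sigma_n,\tau_n\in\CC$ be
algebraically independent over $\QQ$. Suppose that
\[
\Theta_\eps(\eps\sigma_r,\eps^\rho\tau_r)=0\quad\text{for all $\eps$ and all }r\le n.
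\]
Then $n\le2\mu$. If moreover $\Theta=U_1(s)V_1(t)+U_2(s)V_2(t)$ has rank two, then
\begin{equation}\label{eq:local}
n-1\le\ord_0\Wr(U_1,U_2)+\ord_0\Wr(V_1,V_2).
\end{equation}
\end{lemma}

\begin{proof}
Give $s^jt^{j'}$ the weight $j+\rho j'$. Distinct monomials have distinct weights. Let
$\delta$ be the least weight of a monomial of $\Theta$, so that $\delta\le\rho\mu<\mu+1$. Write
$\Theta_\eps=\sum c^\eps_{jj'}s^jt^{j'}$ and put
\[
N_\eps=\max_{j+\rho j'\le\delta}|c^\eps_{jj'}|\,\eps^{j+\rho j'},\qquad
\Psi_\eps(s,t)=N_\eps^{-1}\Theta_\eps(\eps s,\eps^\rho t).
\]
For small $\eps$ we have $N_\eps\ge c\,\eps^\delta$ with some $c>0$, and the $c^\eps_{jj'}$
are uniformly bounded by Cauchy's estimates. So the sum of the terms of $\Psi_\eps$ of weight
greater than $\delta$ tends to $0$ locally uniformly. Along a subsequence, $\Psi_\eps$
therefore converges to a nonzero polynomial $\Psi$ whose monomials have weight at most
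$\delta$. This polynomial has total degree at most $\mu$, has rank at most two, and vanishes at
all $(\sigma_r,\tau_r)$.

Suppose that the coefficients of some nonzero scalar multiple of $\Psi$ lie in a field
generated over $\QQ$ by $\kappa$ numbers. Adjoining a zero $(\sigma_r,\tau_r)$ raises the
transcendence degree by at most one. Hence $2n\le\kappa+n$, that is, $n\le\kappa$. We apply
this in three cases.

If $\Psi$ has rank one, it is a scalar multiple of $u(s)v(t)$ with $u,v$ monic, so
\begin{equation}\label{eq:case1}
n\le\deg u+\deg v\le\mu .
\end{equation}
If $\Psi$ has rank two, write $\Psi=\sum_{j,j'=1}^2\gamma_{jj'}u_j(s)v_{j'}(t)$. Here
$u_1,u_2$ are monic of degrees $d_1<d_2$ and $u_2$ has no term $s^{d_1}$, while $v_1,v_2$ are
monic of degrees $e_1<e_2$ and $v_2$ has no term $t^{e_1}$. The matrix $(\gamma_{jj'})$ is
invertible, and $\gamma_{jj'}$ is the coefficient of $s^{d_j}t^{e_{j'}}$ in $\Psi$. Put
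$d=d_1+d_2$ and $e=e_1+e_2$. The two pairs of polynomials have $d-1$ and $e-1$ free
coefficients, and one nonzero $\gamma_{jj'}$ can be scaled to $1$. If $\gamma_{22}\ne0$, then
$d_2+e_2\le\mu$, and so
\begin{equation}\label{eq:case2}
n\le d+e+1\le 2d_2+2e_2-1\le2\mu-1 .
\end{equation}
If $\gamma_{22}=0$, then both $s^{d_1}t^{e_2}$ and $s^{d_2}t^{e_1}$ occur in $\Psi$, with
different weights. Hence
\begin{equation}\label{eq:case3}
n\le d+e\le2\mu\qquad\text{and}\qquad d+\rho e<2\delta .
\end{equation}
In all cases $n\le2\mu$.

Now let $\Theta$ have rank two. Choose bases $\hat U_1,\hat U_2$ and $\hat V_1,\hat V_2$ of
the spans of $U_1,U_2$ and $V_1,V_2$, with orders of vanishing $a_1<a_2$ and $b_1<b_2$ at $0$.
Put $a=a_1+a_2\ge1$ and $b=b_1+b_2\ge1$. The two Wronskians vanish to orders $a-1$ and $b-1$,
so we must prove that $n\le a+b-1$.

Write $\Theta=\sum\Gamma_{jj'}\hat U_j(s)\hat V_{j'}(t)$ with $\Gamma$ invertible. If
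$\Gamma_{11}\ne0$, then $s^{a_1}t^{b_1}$ occurs in $\Theta$. Otherwise both $s^{a_1}t^{b_2}$
and $s^{a_2}t^{b_1}$ occur. In either case,
\begin{equation}\label{eq:ab}
2\mu\le a+b\qquad\text{and}\qquad2\delta\le a+\rho b .
\end{equation}
Since $a+b\ge2$, this settles cases \eqref{eq:case1} and \eqref{eq:case2}. For the last case
we need one more fact.

\begin{claim}\label{claim:minors}
If $\Theta$ and $\Psi$ both have rank two, then $d\le a$ and $e\le b$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:minors}]
Let $\Delta_\eps(I,J)$ and $\widetilde\Delta_\eps(I,J)$ be the $2\times2$ minors, with row set
$I$ and column set $J$, of the coefficient matrices of $\Theta_\eps$ and $\Psi_\eps$. Then
$\widetilde\Delta_\eps(I,J)=N_\eps^{-2}\eps^{\Sigma I+\rho\Sigma J}\Delta_\eps(I,J)$, where
$\Sigma I$ is the sum of the elements of $I$. Since $\Theta_\eps$ has rank at most two,
$\Delta_\eps(I,J)$ is a function of $I$ times a function of $J$. With $I_0=\{a_1,a_2\}$,
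$J_0=\{b_1,b_2\}$, $I_1=\{d_1,d_2\}$ and $J_1=\{e_1,e_2\}$, we obtain
\[
\Delta_\eps(I_0,J_0)\,\widetilde\Delta_\eps(I_1,J_1)
=\eps^{d-a}\Delta_\eps(I_1,J_0)\,\widetilde\Delta_\eps(I_0,J_1)
=\eps^{\rho(e-b)}\Delta_\eps(I_0,J_1)\,\widetilde\Delta_\eps(I_1,J_0).
\]
All the minors converge, and the left side tends to a nonzero multiple of
$\det\Gamma\det\gamma\ne0$. So neither exponent of $\eps$ is positive.
\end{proof}

In case \eqref{eq:case3}, inequality \eqref{eq:ab} gives $d+\rho e<a+\rho b$. So one of the
inequalities of Claim~\ref{claim:minors} is strict, and $n\le d+e\le a+b-1$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $M\ge2$ and $\Lambda\subset\ZZ_M^2$.
\begin{enumerate}
\item[(i)] Every pattern $S\subset\Lambda\times\{1,\dots,R\}$ with $|S|\ge|\Lambda|+4M-1$ is
admissible.
\item[(ii)] If $|\Lambda|\ge3M-2$, then $\Lambda\times\{1,2\}$ is admissible.
\end{enumerate}
\end{theorem}

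\begin{proof}
(i) Suppose that $S$ is not admissible. Fix an irrational $\rho\in(1,1+\frac1{2M})$ and
algebraically independent numbers $\sigma_1,\tau_1,\dots,\sigma_R,\tau_R$. For each $\eps>0$,
the system \eqref{eq:system} with
\[
g_r=\vartheta_{\sqrt2+\eps\sigma_r},\qquad h_r=\vartheta_{\sqrt2+\eps^\rho\tau_r}
\]
has a solution $Q_\eps$ of norm one and rank at most two. By \eqref{eq:shift},
\[
\Theta_{Q_\eps}(z_\lambda+\eps\sigma_r,\ z'_\lambda+\eps^\rho\tau_r)=0
\quad\text{for all }(\lambda,r)\in S.
\]
Along a sequence $\eps\to0$, the forms $Q_\eps$ converge to some $Q\ne0$ of rank at most two,
and $\Theta_{Q_\eps}\to\Theta_Q$ locally uniformly.

Let $n_\lambda$ be the number of indices $r$ with $(\lambda,r)\in S$, and let $\mu_\lambda$ be
the order of vanishing of $\Theta_Q$ at $(z_\lambda,z'_\lambda)$. By \eqref{eq:zeros} in the
variable $s$, the theta function $\partial_s^j\Theta_Q(z_\lambda,\cdot)$ is nonzero for some
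$j\le M-1$. By \eqref{eq:zeros} again, it vanishes to order at most $M-1$ at $z'_\lambda$. So
$\mu_\lambda\le2M-2$ and $\rho\mu_\lambda<\mu_\lambda+1$. Hence Lemma~\ref{lem:local} applies
at each point $(z_\lambda,z'_\lambda)$, with $n=n_\lambda$.

We use the notation of \eqref{eq:decomp}. If $Q$ has rank one, the first assertion of the
lemma and \eqref{eq:zeros} give
\[
|S|=\sum_{\lambda\in\Lambda}n_\lambda\le
2\sum_{\lambda\in\Lambda}\big(\ord_{z_\lambda}U+\ord_{z'_\lambda}V\big)\le4M-4 .
\]
If $Q$ has rank two, then \eqref{eq:local} and \eqref{eq:zeros} with $N=2M$ give
\[
|S|-|\Lambda|\le\sum_{\lambda\in\Lambda}
\big(\ord_{z_\lambda}\Wr(U_1,U_2)+\ord_{z'_\lambda}\Wr(V_1,V_2)\big)\le4M-2 .
\]
Both bounds contradict the hypothesis.

(ii) Take $g_1=h_1=h_2=\vartheta_{\sqrt2}$ and $g_2=\partial_z\vartheta_z|_{z=\sqrt2}$. Let
$Q\ne0$ be a solution of \eqref{eq:system} of rank at most two. By \eqref{eq:shift} and its
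derivative in $z$, both $\Theta_Q$ and $\partial_s\Theta_Q$ vanish at $(z_\lambda,z'_\lambda)$
for all $\lambda\in\Lambda$. If $Q$ has rank one, \eqref{eq:zeros} gives $|\Lambda|\le2M-2$.

If $Q$ has rank two, then each $\lambda\in\Lambda$ satisfies $\Wr(U_1,U_2)(z_\lambda)=0$ or
$V_1(z'_\lambda)=V_2(z'_\lambda)=0$. The first alternative holds for at most $2M-1$ points.
The second holds for at most $M-2$ points. Indeed, if it held for $M-1$ points, some nonzero
combination of $V_1$ and $V_2$ would vanish at these and at one further point $z'_\lambda$,
contrary to \eqref{eq:zeros}. So $|\Lambda|\le3M-3$ for either rank, a contradiction.
\end{proof}

Parts (b) and (c) of the Main Theorem follow from Theorem~\ref{thm:general} and
Lemma~\ref{lem:generic}. Finally, let $R|\Lambda|\ge6M$. If $R=2$, then (c) holds. If $R\ge3$,
then $(R-1)|\Lambda|\ge\frac23R|\Lambda|\ge4M$, so (b) holds. This completes the proof of the
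Main Theorem.

\begin{remark}\label{rem:one}
The assumption $R\ge2$ cannot be dropped, as a finite version of the construction of Grohs and
Liehr \cite{GL} shows. Let $M=ab$ with $2\le a\le b$, and let $\Lambda=\ZZ_M\times a\ZZ_M$, so
that $|\Lambda|=Mb\ge M^{3/2}$. Then no single window $g\ne0$ does phase retrieval on
$\Lambda$.

To see this, put $x_j(m)=g(j-m)$ and $c_j=\langle x_j,\pi(k,\ell)g\rangle$. The substitution
$m\mapsto j+k-m$ gives $\overline{c_j}=\omega^{\ell(j+k)}c_j$. For $(k,\ell)\in\Lambda$ we have
$\omega^{\ell b}=1$, so $c_b\overline{c_0}$ is real. Hence $x_0+ix_b$ and $x_0-ix_b$ have the
same measurements. If $x_0$ and $x_b$ are linearly independent, these two signals are not
proportional. Otherwise $g$ is an eigenvector of the nonscalar operator $\pi(b,0)$, which
commutes with $\pi(\lambda)$ for all $\lambda\in\Lambda$. The whole system then lies in one
eigenspace and does not span $\CC^M$.
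\end{remark}

\section{Discussion}\label{sec:discussion}

With two or more generic windows, a linear number of Gabor measurements gives injectivity
regardless of the shape of the sampling set. In prime dimensions we reach the count $4M-4$ of
generic unstructured frames. In composite dimensions our count is larger by $|\Lambda|+3$,
mainly because \eqref{eq:local} loses one measurement at each sampling point. We do not know
whether $R|\Lambda|\ge4M-4$ suffices for all $M$ and all $R\ge2$. Remark~\ref{rem:one} does not
apply to prime $M$, and we also do not know whether every set of $4M-4$ shifts of one generic
window does phase retrieval in that case.

Our results concern uniqueness only. Unlike the polarization method of \cite{BCM,PS,Sal}, the
proofs provide no reconstruction algorithm. They also give no stability bounds, and it would be
useful to know how stability depends on the geometry of $\Lambda$.

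\end{document}
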